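# Synthesizing Non-Trivial Linear Recurrences from Two-Term Polynomial Relations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humenberger and Kovács pose the problem of turning a polynomial relation among the terms of a number sequence into a recurrence that defines such a sequence. They solve it for C-finite sequences whose order is bounded in advance. We show that no complete method exists without such a bound, already for one relation between two consecutive terms. Given $p\in\mathbb Z[x,y]$, it is undecidable whether $p(f(n),f(n+1))=0$ has a C-finite solution that is non-trivial, meaning not eventually periodic. This holds over every field of characteristic zero, for a one-parameter family of fixed degree, and also for quasi-polynomial and holonomic solutions. The least order of a non-trivial C-finite solution has no computable bound.

We also identify what makes the C-finite problem hard. Non-degenerate non-trivial solutions of a nonzero $p$ have order at most $\min(\deg_xp,\deg_yp)+1$. For absolutely irreducible relations, the problem is decidable with two consecutive terms and undecidable with three.

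## 1 Introduction

Loop synthesis starts from a polynomial property and looks for a loop that maintains it. Humenberger and Kovács [10] reduce this task to polynomial constraint solving for loops that compute C-finite sequences, that is, solutions of linear recurrences with constant coefficients. Their properties may relate different iterations. For instance, they recover the Fibonacci recurrence from
$$\bigl(f(n)^2+f(n)f(n+1)-f(n+1)^2\bigr)^2=1. \tag{1}$$

Their method is complete once a bound $s$ on the number of program variables, or on the order of the recurrence, is supplied. Two questions are left open in [10] and again in [9]. Can $s$ be derived from the input? Is there any complete method for generating sequences from relations such as (1)? We answer both negatively for relations between two consecutive terms.

**Motivating Example.** Consider
$$\bigl(f(n+1)-4f(n)^2\bigr)\bigl(f(n+1)^2-f(n)\bigr)=0.$$
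Each factor alone has only periodic C-finite solutions. Alternating between the factors gives the C-finite sequence $1,4,2,16,4,64,8,\dots$. More generally, using the first factor $k$ times and then the second $k$ times performs
$$u\ \longmapsto\ 4^{2^k-1}u^{2^k}\ \longmapsto\ 4^{1-2^{-k}}u .$$
Repeating this round gives a C-finite solution for every $k\ge1$. Within a round, the exponent of $u$ acts as a counter, and the coefficient records what the counter did. We show that these two devices suffice to carry out any computation.

**Sequence Synthesis.** Periodic solutions correspond to loops with finite orbits, which are customarily excluded in synthesis [1, 8]. We call a sequence *trivial* if it is eventually periodic, and study the following task.

> **Problem (Sequence Synthesis).** Given $p\in\bar{\mathbb Q}[x,y]$, decide whether there is a sequence $f$ such that
> (i) $p(f(n),f(n+1))=0$ for all $n\in\mathbb N$, and
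> (ii) $f$ is C-finite and non-trivial.

Equivalently, we want a linear loop with invariant $p(x,y)=0$ whose simultaneous assignment includes $x\gets y$ and in which $x$ takes infinitely many values. Auxiliary variables are allowed.

The proof has three steps. (i) A non-trivial solution gives a cycle of functions on a curve of genus at most one (Section 3). (ii) Machines that only rescale a monomial and raise it to rational powers can simulate Conway's universal iterations (Section 4.2). (iii) Such a machine can be compiled into one polynomial $p(x,y)$ so that every cycle contains an accepting run (Section 4.3).

**Beyond C-finite Sequences.** Step (i) needs only that the loop can be run backwards by rational operations. The same reduction therefore applies to holonomic sequences and to reversible nonlinear recurrences.

**Contributions.**

- We prove that Sequence Synthesis is undecidable, for a family of fixed degree with one rational parameter (Theorem 9). The result holds for every class of sequences between the integer quasi-polynomials and the reversible sequences. In the C-finite case, no computable bound $s$ exists (Corollary 10).
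- We give a sharp bound on the order of non-degenerate non-trivial C-finite solutions of two-term relations (Theorem 12).
- We give a complete synthesis procedure for absolutely irreducible two-term relations (Theorem 13). We show that none exists for absolutely irreducible three-term relations (Theorem 14).

Our lower bounds use the link between consecutive iterations. They do not settle whether $s$ is computable for invariants that constrain a single program state and prescribe no assignment.

## 2 Preliminaries

Throughout, $\mathbb K$ is an algebraically closed field of characteristic zero. We fix embeddings of $\bar{\mathbb Q}$ into $\mathbb K$ and $\mathbb C$, so that positive real algebraic numbers are elements of $\mathbb K$. For a prime $\ell$, we write $v_\ell(r)$ for the exponent of $\ell$ in a nonzero rational $r$.

### 2.1 Function Fields

A *function field* is a finite extension $E$ of $\mathbb K(T)$. The degree of $u\in E\setminus\mathbb K$ is $\deg u=[E:\mathbb K(u)]$. It is preserved by $\mathbb K$-automorphisms, and $\deg Q(u)=\deg Q\cdot\deg u$ for nonconstant rational functions $Q$.

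We use two classical facts [6, Ch. IV]. Passing to a subfield does not increase the genus. A function field of genus at least two has finitely many $\mathbb K$-automorphisms.

**Lemma 1.** *Let $E$ have genus at most one. Let $a,b\ge2$ with $\max(a,b)\ge5$. Suppose that $Y^b=\mu X^a+\nu$, where $X\in E\setminus\mathbb K$, $Y\in E$, $\mu\in\mathbb K^*$ and $\nu\in\mathbb K$. Then $\nu=0$.*

*Proof.* For $\nu\ne0$ the equation defines an irreducible curve whose function field embeds in $E$. By the Riemann–Hurwitz formula, twice its genus is
$$(a-1)(b-1)+1-\gcd(a,b)\ \ge\ (\min(a,b)-1)(\max(a,b)-2)\ \ge\ 3 .$$
This contradicts the bound on the genus of $E$. ∎

### 2.2 Number Sequences and Recurrences

A sequence $f:\mathbb N\to\mathbb K$ is *C-finite* if
$$f(n+s)+c_{s-1}f(n+s-1)+\dots+c_0f(n)=0 \tag{2}$$
for all $n$, with $c_i\in\mathbb K$ and $c_0\neq0$. The least possible $s$ is its *order*. Such a sequence extends to $\mathbb Z$ and has a unique closed form $\sum_iP_i(n)\omega_i^n$ with distinct $\omega_i\ne0$ and nonzero polynomials $P_i$. Its order is $\sum_i(\deg P_i+1)$ [11]. It is *non-degenerate* if no quotient $\omega_i/\omega_j$ with $i\ne j$ is a root of unity.

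A *quasi-polynomial* is an interleaving of finitely many polynomial sequences, and is C-finite. A sequence is *holonomic* if it satisfies a nonzero linear recurrence with coefficients in $\mathbb K[n]$.

A *solution of* $p\in\mathbb K[x,y]$ is a sequence with $p(f(n),f(n+1))=0$ for all $n$. A *univariate factor* of $p$ is a nonconstant factor in $\mathbb K[x]$ or in $\mathbb K[y]$.

The next lemma adds a non-triviality test to the constraint-based approach of [10].

**Lemma 2.** *Given $p\in\bar{\mathbb Q}[x,y]$ and $s\geq 1$, it is decidable whether $p$ has a non-trivial C-finite solution of order $s$.*

*Proof.* Treat the $c_i$ in (2) and the $s$ initial values as unknowns. The polynomials of degree at most $\deg p$ in $f(n),\dots,f(n+s-1)$ span a shift-stable space of dimension at most $D=\binom{s+\deg p}{s}$. So $f$ is a solution if and only if the relation holds for $n<D$. The order is exactly $s$ if and only if $\det(f(i+j))_{0\le i,j<s}\neq0$. Quantifier elimination now computes the constructible set $Z$ of coefficient vectors of solutions of order $s$.

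Such a solution is trivial exactly when its characteristic polynomial is squarefree and all its roots are roots of unity. In that case all $c_i$ are algebraic integers. If $Z$ is infinite, then some coordinate takes all but finitely many values on $Z$, so a non-trivial solution exists. If $Z$ is finite, we test its elements one by one. ∎

## 3 The Programming Model

We consider loops
$$X\gets X_0;\quad \mathbf{while}\ \mathit{true}\ \mathbf{do}\ X\gets F(X)\ \mathbf{end}$$
with any number of variables over $\mathbb K$. Here $F$ is a tuple of quotients of polynomials whose denominators vanish at none of the states $X_0,X_1,\dots$. The loop is *reversible* if there is another such tuple $G$, with denominators nonzero at $X_1,X_2,\dots$, such that $G(X_{n+1})=X_n$ for all $n$. A sequence is *reversible* if, after finitely many terms are dropped, it lists the values of the first variable of a reversible loop.

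C-finite sequences are reversible. So are holonomic sequences: store $n$ in a variable and start after the last integer root of the leading and trailing coefficients. Nonlinear examples include Somos sequences without zero terms.

**Lemma 3.** *Let $p\ne0$ have no univariate factor, and suppose that $p$ has a non-trivial reversible solution. Then there are a function field $E$ of genus at most one, a $\mathbb K$-automorphism $\sigma$ of $E$, an integer $N\ge1$ and elements $f_j\in E\setminus\mathbb K$ such that*
$$p(f_j,f_{j+1})=0\quad\text{and}\quad f_{j+N}=\sigma f_j\qquad\text{for all }j\in\mathbb Z. \tag{3}$$

*Proof.* We may assume that the solution $f$ is the first variable of a reversible loop. Let $\mathcal S$ be the ring of sequences modulo eventual equality. It is reduced, and the shift $S$ is an automorphism of it.

Let $R_0\subseteq\mathcal S$ be the $\mathbb K$-algebra generated by the loop variables. Let $R\subseteq\mathcal S$ be its localization at those of its elements that are invertible in $\mathcal S$. Every element of $R$ that is invertible in $\mathcal S$ is then invertible in $R$. The tuples $F$ and $G$ show that $S^{\pm1}(R_0)\subseteq R$. Hence $S$ restricts to an automorphism of $R$.

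The ring $R$ is reduced and Noetherian, so it has finitely many minimal primes, and their intersection is zero. Choose $N$ such that $S^N$ fixes each of them. If $f$ had a finite $S^N$-orbit modulo each minimal prime, then $S^{Nk}f=f$ for some $k\ge1$, and $f$ would be trivial. So the orbit is infinite modulo some minimal prime $\mathfrak p$.

Let $L$ be the fraction field of $R/\mathfrak p$, which is finitely generated over $\mathbb K$. Let $\sigma$ be induced by $S^N$, and let $f_j$ be the image of $S^jf$. Then (3) holds and $f_0\notin\mathbb K$. As $p$ has no univariate factor, induction in both directions shows that every $f_j$ is nonconstant and algebraic over $\mathbb K(f_0)$.

The algebraic closure $E$ of $\mathbb K(f_0)$ in $L$ is a function field. It is also the algebraic closure of $\mathbb K(f_N)$ in $L$, so $\sigma E=E$. Since $\sigma$ has infinite order on $E$, the genus is at most one. ∎

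## 4 Undecidability of Sequence Synthesis

### 4.1 Setting and Overview

A *power machine* is a finite directed multigraph with two distinguished states $q_{\mathrm{in}}\ne q_{\mathrm{out}}$. Each edge carries a pair $(r,c)$ of positive rationals. A configuration $(q,m,\lambda)$ consists of a state, a positive integer $m$ and a positive real algebraic number $\lambda$. An edge from $q$ to $q'$ with label $(r,c)$ permits the step
$$(q,m,\lambda)\ \longrightarrow\ (q',\,rm,\,c\lambda^r),\qquad\text{provided that } rm\in\mathbb Z .$$
Thus the machine holds a monomial $u=\lambda H^m$, and the edge performs $u\gets cu^r$.

A run from $(q_{\mathrm{in}},1,1)$ to $(q_{\mathrm{out}},1,1)$ is *accepting*. It is *integral* if every $\lambda$ in it is an integer. The machine is *unbalanced* if the product of the labels $r$ along any nonempty closed walk differs from $1$.

A polynomial relation cannot prescribe an initial configuration, so a solution may start anywhere. Unbalancedness deals with this difficulty. By (3), the degrees of the $f_j$ are periodic. A solution therefore cannot stay inside an unbalanced machine, and must pass through a reset mechanism that we control.

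### 4.2 Simulating Computations by Power Machines

A *Collatz function* is a map $g:\mathbb Z_{>0}\to\mathbb Z_{>0}$ given by a modulus $M$ and positive rationals $r_1,\dots,r_M$, with $g(n)=r_in$ whenever $n\equiv i\pmod M$. Note that $r_ii$ and $r_iM$ are integers.

**Theorem 4 (Conway [3]).** *There is a Collatz function $g$ such that*
$$\mathsf{Halt}=\{t\ge1:\ g^k(2^t)=1\text{ for some }k\}$$
*is a complete recursively enumerable set.*

This is Conway's simulation of partial computable functions, applied to the function that is $0$ on such a set and undefined elsewhere.

Fix $g$. Let $\Pi$ consist of $2$ and the primes occurring in the $r_i$. By Dirichlet's theorem, there are distinct primes $\ell,\alpha,\beta,\kappa,\tau,\delta$ outside $\Pi$ with
$$\ell\equiv1\pmod M,\qquad \ell>\max(2,r_1,\dots,r_M),\qquad \alpha\equiv1+\ell\pmod{\ell^2}.$$
The lifting-the-exponent lemma gives
$$v_\ell(\alpha^L-1)=1+v_\ell(L)\qquad\text{for all }L\ge1. \tag{4}$$
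For $t\geq1$, put $c_t=3^{-\tau^t}$. The machine $\mathcal M_t$ has two parts.

**Preparation edges.** These form the path
$$q_{\mathrm{in}}\xrightarrow{(1,\,3)}q_1\xrightarrow{(1,\,c_t)}q_2\xrightarrow{(1,\,2)}q_3\xrightarrow{(\alpha,\,1/2)}q_4\xrightarrow{(\delta/\ell,\,1)}q_5\xrightarrow{(1,\,1)}h_1$$
together with the following self-loops.

| State | Labels of self-loops |
|---|---|
| $q_1$ | $(\tau,1)$ |
| $q_2$ | $(\ell,1)$ and $(\delta,1)$ |
| $q_3$ | $(\alpha,1)$ |
| $q_4$ | $(\kappa/\ell,1)$ |
| $q_5$ | $(1/\delta,\,2^{-d})$ for $d=0,\dots,\delta-1$ |

**Simulation edges.** These all have $c=1$, so we give only $r$. There are edges
$$h_1\xrightarrow{\ 1\ }h_2\xrightarrow{\ 1/\alpha\ }q_{\mathrm{out}},$$
and each of the two *hubs* $h_1,h_2$ has a self-loop $\alpha/\beta$. For $\nu\in\{1,2\}$ and $1\le i\le M$, there is a state $h_{\nu,i}$ with edges
$$h_\nu\xrightarrow{\ \theta\rho\,\kappa^{-1}\alpha^{-\ell i}\beta^{\rho i}\ }h_{\nu,i},\qquad h_{\nu,i}\xrightarrow{\ \alpha^{-\ell M}\beta^{\rho M}\ }h_{\nu,i},\qquad h_{\nu,i}\xrightarrow{\ 1\ }h_\nu .$$
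Here $(\theta,\rho)=(1/\tau,2)$ if $\nu=1$, and $(\theta,\rho)=(1,r_i)$ if $\nu=2$. We call a trip from $h_\nu$ to $h_{\nu,i}$ and back an *excursion*.

The preparation guesses a number $k$ of excursions and produces a counter $v_\alpha(m)\ge\ell^k$. An excursion is meant to multiply this counter by $\rho/\ell<1$. An incomplete excursion leaves too much behind, which prevents acceptance. The input $t$ occurs only in the label $c_t$.

**Proposition 5.** *The machine $\mathcal M_t$ is unbalanced. If it has an accepting run, then $t\in\mathsf{Halt}$. If $t\in\mathsf{Halt}$, then it has an integral accepting run.*

*Proof.* **Unbalancedness.** A closed walk in the preparation part stays at one state, and the table shows that its product is not $1$. A closed walk in the simulation part that contains an excursion has a product with $v_\kappa<0$. Any other closed walk repeats a single self-loop with $v_\alpha\neq0$.

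For the rest of the proof, write $\lambda=2^\xi3^\eta$ with $\xi,\eta\in\mathbb Q$. An edge $(r,2^d3^{d'})$ maps $(\xi,\eta)$ to $(r\xi+d,\,r\eta+d')$.

**What the preparation enforces.** Consider an accepting run. If it loops $t'$ times at $q_1$, it reaches $q_2$ with $\eta=\tau^{t'}-\tau^t$. Afterwards $\eta$ is only multiplied by positive numbers, and it ends at $0$. Hence $t'=t$.

Suppose the run loops $L-1\geq 0$ times at $q_3$ and $k\geq 0$ times at $q_4$. It reaches $q_3$ with $\xi=1$, reaches $q_4$ with $\xi=\alpha^L-1$, and reaches $q_5$ with
$$\xi=\delta Z,\qquad\text{where } Z=\kappa^k(\alpha^L-1)/\ell^{k+1}. \tag{5}$$
It must leave $q_5$ with $\xi=0$, since later edges only multiply $\xi$. Undoing a loop at $q_5$ maps $\xi$ to $\delta(\xi+d)$, which preserves integrality. Thus $\delta Z\in\mathbb Z$, so $\ell^{k+1}$ divides $\alpha^L-1$. By (4), $\ell^k$ divides $L$. In particular, $L\ge\ell^k$.

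**What the simulation enforces.** For a configuration at a hub, define
$$G=\prod_{\pi\in\Pi}\pi^{v_\pi(m)},\qquad W=v_\alpha(m)+v_\beta(m),\qquad \Phi=\frac{W}{G\,\ell^{v_\kappa(m)}} .$$
On first reaching $h_1$, we have $G=1$ and $\Phi=L/\ell^k\ge1$. Before the last edge we have $m=\alpha$, so $G=1$ and $\Phi=1$. The self-loops at the hubs and the edge $h_1\to h_2$ preserve both $G$ and $\Phi$.

Consider an excursion that loops $j$ times at $h_{\nu,i}$, and put $n=i+jM$. It lowers $v_\alpha(m)$ by $\ell n$, so it starts with $W\ge\ell n$. It multiplies $G$ by $\rho$ and the denominator of $\Phi$ by $\rho/\ell$. It replaces $W$ by
$$W-\ell n+\rho n=\frac\rho\ell\,W+\Bigl(1-\frac\rho\ell\Bigr)(W-\ell n).$$
Hence $\Phi$ does not decrease, and it is unchanged only if $W=\ell n$.

It follows that $\Phi=1$ throughout, and that every excursion starts with $G\ell^{v_\kappa(m)}=\ell n$. Its first edge requires $v_\kappa(m)\ge1$. As $\ell\equiv1\pmod M$, we obtain $G\equiv n\equiv i\pmod M$. So every excursion from $h_2$ replaces $G$ by $g(G)$.

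There are exactly $t$ excursions from $h_1$, since they must remove the factor $\tau^t$ from $m$. Each doubles $G$. The run thus enters $h_2$ with $G=2^t$ and ends with $G=1$, which proves $t\in\mathsf{Halt}$.

**Constructing a run.** Let $g^{k_0}(2^t)=1$, and put $k=t+k_0$ and $L=\ell^k$. By (4), the number $Z$ in (5) is a positive integer. Choose $D\geq 0$ with $\delta^{D+1}>Z$.

Loop $t$ times at $q_1$. At $q_2$, take the $\ell$-loop $k+1$ times and the $\delta$-loop $D$ times. Loop $L-1$ times at $q_3$ and $k$ times at $q_4$. At $q_5$, the loop with $d=Z'\bmod\delta$ turns $\xi=\delta Z'$ into $\delta\lfloor Z'/\delta\rfloor$. Take $D+1$ such loops. All these steps are permitted, and $\xi,\eta$ remain non-negative integers. We arrive at $(h_1,\tau^t\alpha^L\kappa^k,1)$.

Now maintain $v_\alpha(m)=G\ell^{v_\kappa(m)}$ and $v_\beta(m)=0$ as follows. Take the excursion with $n=G\ell^{v_\kappa(m)-1}$, and then take the hub's self-loop $\rho n$ times. This excursion has $i\equiv G\pmod M$, so $\rho G$ is an integer and all its steps are permitted. Do this $t$ times at $h_1$ and $k_0$ times at $h_2$. Then $m=\alpha$, and the last edge accepts. ∎

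### 4.3 Compiling a Power Machine into One Relation

Let $\mathcal M$ be a power machine. Replace each self-loop by an edge with the same label to a new state, followed by an edge $(1,1)$ back. This preserves unbalancedness and the existence of accepting and of integral accepting runs.

**Rewriting rules.** We attach to every edge a rule
$$w^a\ \mapsto\ cw^b+d\qquad\text{with }\gcd(a,b)=1 .$$
An edge $(r,c)$ of $\mathcal M$ has $r=b/a$ and $d=0$. We add two new states $q',q''$ and three *reset edges*:
$$q_{\mathrm{out}}\xrightarrow{\ w\,\mapsto\,w+1\ }q'\xrightarrow{\ w^5\,\mapsto\,w+1\ }q''\xrightarrow{\ w\,\mapsto\,w^5-1\ }q_{\mathrm{in}} .$$

**State encoding.** Assign to the states distinct primes $\pi_q\ge7$ that divide none of the exponents $a,b$. The state $q$ with content $u$ is encoded by
$$\langle q,u\rangle=\pi_q+u^{\pi_q}.$$

**The relation.** For an edge $e$ from $q$ to $\tilde q$ with the rule above, put
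$$X_e(w)=\langle q,w^a\rangle,\qquad Y_e(w)=\langle\tilde q,cw^b+d\rangle,\qquad p_e(x,y)=\operatorname{Res}_w\bigl(X_e(w)-x,\ Y_e(w)-y\bigr).$$
Over any algebraically closed field of characteristic zero, the zeros of $p_e$ are exactly the pairs $(X_e(w),Y_e(w))$. Since $X_e$ and $Y_e$ are nonconstant, $p_e$ is nonzero and has no univariate factor. We define
$$p_{\mathcal M}=\prod_ep_e\ \in\ \mathbb Q[x,y],$$
where the product includes the reset edges.

**Lemma 6.** *Let $E$ be a function field, and let $f,f'\in E\setminus\mathbb K$ satisfy $p_e(f,f')=0$. Then $f=X_e(w)$ and $f'=Y_e(w)$ for some $w\in E\setminus\mathbb K$.*

*Proof.* Such a $w$ exists in the algebraic closure of $E$, and it is nonconstant. The degree $[\mathbb K(w):\mathbb K(f,f')]$ divides both $\deg X_e=a\pi_q$ and $\deg Y_e=b\pi_{\tilde q}$. These are coprime, as $q\neq\tilde q$. Hence $w\in\mathbb K(f,f')\subseteq E$. ∎

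**Proposition 7.** *If $\mathcal M$ has an integral accepting run, then $p_{\mathcal M}$ has an unbounded quasi-polynomial solution in positive integers.*

*Proof.* Let the run be $(s_j,m_j,\lambda_j)$ for $j=0,\dots,k$. For $n\ge1$, put $H=n^5-1$ and form the block
$$\langle s_0,\lambda_0H^{m_0}\rangle,\ \dots,\ \langle s_k,\lambda_kH^{m_k}\rangle,\ \langle q',n^5\rangle,\ \langle q'',n+1\rangle .$$
Its entries are nonconstant integer polynomials in $n$ with positive values. Concatenate the blocks for $n=1,2,\dots$.

Each pair of consecutive terms has the form $(X_e(w),Y_e(w))$. For a step of the run, take $w=\lambda_j^{1/a}H^{m_j/a}$. For the three reset edges, take $w=H$, $w=n$ and $w=n+1$. The last of these leads to $\langle q_{\mathrm{in}},(n+1)^5-1\rangle$, which begins the next block. ∎

**Proposition 8.** *If $\mathcal M$ is unbalanced and $p_{\mathcal M}$ has a non-trivial reversible solution, then $\mathcal M$ has an accepting run.*

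*Proof.* Take $E,\sigma,N$ and $(f_j)$ from Lemma 3. For $0\le j<N$, some factor $p_{e_j}$ vanishes at $(f_j,f_{j+1})$. Lemma 6 gives $w_j\in E\setminus\mathbb K$ with
$$f_j=X_{e_j}(w_j),\qquad f_{j+1}=Y_{e_j}(w_j).$$
These identities extend to all $j\in\mathbb Z$ on setting $e_{j+N}=e_j$ and $w_{j+N}=\sigma w_j$. Let $a_j,b_j,c_j,d_j$ be the data of the rule of $e_j$. We write $u\sim u'$ if $u/u'$ is a root of unity.

*Step 1: the edges form a walk.* Let $\pi$ be the prime of the target of $e_j$, and $\pi'$ the prime of the source of $e_{j+1}$. The two expressions for $f_{j+1}$ give
$$\bigl(w_{j+1}^{a_{j+1}}\bigr)^{\pi'}=\bigl(c_jw_j^{b_j}+d_j\bigr)^{\pi}+(\pi-\pi').$$
By Lemma 1, $\pi=\pi'$. So the two states agree, and
$$w_{j+1}^{a_{j+1}}\sim c_jw_j^{b_j}+d_j . \tag{6}$$

*Step 2: the walk uses the reset edges.* By (6), $a_{j+1}\deg w_{j+1}=b_j\deg w_j$. Since $\deg w_N=\deg w_0$, we get $\prod_{j=0}^{N-1}b_j/a_j=1$. As $\mathcal M$ is unbalanced, the closed walk $e_0,\dots,e_{N-1}$ contains a reset edge.

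The reset edges can only be traversed together and in order. After shifting indices, we may therefore assume the following for some $k\geq 2$: the edge $e_0$ is the third reset edge, $e_1,\dots,e_{k-1}$ is a walk in $\mathcal M$ from $q_{\mathrm{in}}$ to $q_{\mathrm{out}}$, and $e_k,e_{k+1}$ are the first two reset edges.

*Step 3: this walk is a run.* Put $H=w_0^5-1$. By Lemma 1, $H$ is not a constant times a proper power of an element of $E$.

We show by induction that $e_1,\dots,e_{k-1}$ can be executed starting from $(m_1,\lambda_1)=(1,1)$, and that the resulting values satisfy
$$w_j^{a_j}\sim\lambda_jH^{m_j}\qquad(1\le j\le k). \tag{7}$$
For $j=1$, this is (6). Assume (7) for some $j<k$, and write $m_j/a_j=m'/a'$ in lowest terms. A power of $w_j^{a'}/H^{m'}$ is constant, so this quotient is itself constant. Choose integers $i,i'$ with $ia'+i'm'=1$. Then $(H^iw_j^{i'})^{a'}$ is a constant multiple of $H$, which forces $a'=1$.

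Thus $a_j$ divides $m_j$, so the machine may take $e_j$. Moreover, $w_j\sim\lambda_j^{1/a_j}H^{m_j/a_j}$. Substituting this into (6), where $d_j=0$, gives (7) for $j+1$.

*Step 4: the run accepts.* By (7), $w_k=\mu H^{m_k}$ with $\mu\sim\lambda_k$. By (6), there is a root of unity $\zeta$ with
$$w_{k+1}^5=\zeta\mu H^{m_k}+\zeta .$$
Lemma 1 excludes $m_k\ge2$. With $m_k=1$, the equation becomes
$$w_{k+1}^5=\zeta\mu\,w_0^5+\zeta(1-\mu),$$
and Lemma 1 gives $\mu=1$. So $\lambda_k$ is a positive real root of unity, that is, $\lambda_k=1$. ∎

### 4.4 The Undecidability Theorem

**Theorem 9.** *There are a polynomial $P\in\mathbb Z[x,y,z]$ and a computable sequence of rationals $c_t$ such that $p_t(x,y)=P(x,y,c_t)$ has the following properties.*

1. *If $t\in\mathsf{Halt}$, then $p_t$ has an unbounded quasi-polynomial solution in positive integers.*
2. *If $t\notin\mathsf{Halt}$, then every reversible solution of $p_t$, over any field of characteristic zero, is eventually periodic.*

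*Proof.* The machines $\mathcal M_t$ differ only in the label $c_t$. We can thus use the same state primes for all $t$, and $p_{\mathcal M_t}$ depends polynomially on $c_t$. Clearing denominators gives $P$. Part 1 follows from Propositions 5 and 7. Part 2 follows from Propositions 5 and 8, applied over the algebraic closure of the field. ∎

**Corollary 10.**

1. *Let $\mathcal C$ be any class of reversible sequences that contains the integer-valued quasi-polynomials. It is undecidable whether a given $p\in\mathbb Z[x,y]$ has a non-trivial solution in $\mathcal C$, even for $p$ of degree below a fixed constant. This applies to quasi-polynomial, C-finite and holonomic sequences.*
2. *Sequence Synthesis is complete for the recursively enumerable sets.*
3. *Among the $p\in\mathbb Z[x,y]$ that have a non-trivial C-finite solution, the least order of such a solution is bounded by no computable function of $p$, and by no function of $\deg p$ at all.*

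*Proof.* Part 1 and the hardness in Part 2 follow from Theorem 9. Running Lemma 2 for $s=1,2,\dots$ gives a semi-decision procedure. A computable bound would turn it into a decision procedure. A bound depending only on the degree would give a constant bound on the family $p_t$, and hence decide $\mathsf{Halt}$. ∎

**Remark.** Reversibility cannot be dropped from Theorem 9. For every $t$, repeating the self-loop at $q_1$ gives a doubly exponential solution of $p_t$, which a polynomial loop can generate.

## 5 The Boundary of Decidability

Our reduction uses a reducible polynomial and degenerate solutions. For C-finite solutions of two-term relations, we now show that both features are needed.

Let $f=\sum_iP_i(n)\omega_i^n$ be C-finite. Choose $N$ such that the $\omega_i^N$ generate a torsion-free group, with basis $\gamma_1,\dots,\gamma_r$. By uniqueness of closed forms, the sequences $n,\gamma_1^n,\dots,\gamma_r^n$ are algebraically independent. For $j\in\mathbb Z$, the subsequences $f_j(n)=f(Nn+j)$ lie in the domain
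$$R=\mathbb K[n,\gamma_1^{\pm n},\dots,\gamma_r^{\pm n}].$$
The shift $\sigma$ of $R$ satisfies $\sigma f_j=f_{j+N}$. If $f$ is non-trivial, then some $f_j$ is nonconstant.

**Lemma 11.** *Let $f$ be a non-trivial C-finite solution of a nonzero $p$ without univariate factors. Then all $f_j$ are nonconstant. Either they all lie in $\mathbb K[T]$ with $T=n$, or $r=1$ and they all lie in $\mathbb K[T^{\pm1}]$ with $T=\gamma_1^n$.*

*Proof.* As in Lemma 3, all $f_j$ are nonconstant and algebraic over $\mathbb K(f_0)$. So any two elements of their linear span $V$ are algebraically dependent. Since $V$ is shift-stable, it contains $n^h\gamma^n$ whenever $\gamma^n$ occurs in some $f_j$ with a coefficient of degree at least $h$.

If $r=0$, we are in the first case. Otherwise $V$ contains some $\gamma^n$ with $\gamma\ne1$. Then $V$ contains no sequence $n\tilde\gamma^n$, and no $\tilde\gamma^n$ with $\tilde\gamma$ multiplicatively independent of $\gamma$. Every $\omega_i^N$ occurs as a base in some $f_j$, by uniqueness of the closed form of $f$. This gives the second case. ∎

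We also use a standard fact about an affine curve parametrized by Laurent polynomials. Its normalization is rational with one or two points at infinity, so it is the line $\mathbb K$ or the punctured line $\mathbb K^*$. The parametrization lifts uniquely to the normalization.

### 5.1 Non-Degenerate Solutions

**Theorem 12.** *Let $p\in\mathbb K[x,y]$ be nonzero. Every non-trivial non-degenerate C-finite solution of $p$ has order at most $\min(\deg_xp,\deg_yp)+1$.*

*Proof.* The $\omega_i^N$ are distinct, so no $f_j$ is constant. Since $R$ is a domain, we may cancel the univariate factors of $p$ and apply Lemma 11. In both of its cases, $f_0$ and $f_1$ have the same degree $D$ as rational functions of $T$, and the order of $f$ is at most $D+1$.

It suffices to prove $\mathbb K(f_0,f_1)=\mathbb K(T)$. Indeed, this gives $D=[\mathbb K(f_0,f_1):\mathbb K(f_0)]\le\deg_yp$, and likewise $D\le\deg_xp$.

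In the first case, $f=P_1(n)\omega_1^n$ with $\omega_1^N=1$. The polynomials $f_0$ and $f_1/\omega_1-f_0$ have the coprime degrees $D$ and $D-1$, so they generate $\mathbb K(T)$.

In the second case,
$$f_0=\sum_ic_iT^{k_i},\qquad f_1=\sum_ic_i\omega_iT^{k_i},$$
with nonzero $c_i$ and distinct $k_i$ of greatest common divisor $1$. Let $u\in\mathbb K[T^{\pm1}]$ be the lift of $(f_0,f_1)$ to the normalization, so that $\mathbb K(f_0,f_1)=\mathbb K(u)$. If $u$ is a monomial, its exponent divides all $k_i$, and we are done. This covers the case where the normalization is $\mathbb K^*$.

Otherwise, $f_0=A(u)$ and $f_1=B(u)$ with polynomials $A,B$ of the same degree $d$. We may assume that $u$ has no constant term and, replacing $T$ by $1/T$ if needed, that its highest exponent $k$ is positive. Suppose $u$ is not a monomial. Then two exponents occur in $A(u)$ but in no polynomial in $u$ of degree less than $d$:

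- If the lowest exponent $k'$ of $u$ is negative, take $dk$ and $dk'$.
- Otherwise take $dk$ and $(d-1)k+k'$, where $k'>0$ is the second highest exponent of $u$.

Choose $\omega$ with $\deg(B-\omega A)<d$. Both exponents are then absent from $f_1-\omega f_0=\sum_ic_i(\omega_i-\omega)T^{k_i}$. So two of the $\omega_i$ equal $\omega$, a contradiction. ∎

The bound is attained by $f(n)=n^d$, which has order $d+1$ and satisfies a relation of degree $d$ in each variable.

### 5.2 Irreducible Relations

**Theorem 13.** *Given an irreducible $p\in\bar{\mathbb Q}[x,y]$, one can decide whether it has a non-trivial C-finite solution, and compute one if it does.*

*Proof.* If $p$ is univariate, all solutions are trivial. Otherwise, let $C$ be the normalization of the affine curve $p=0$, and let $A,B$ be the coordinate functions on $C$. By Lemma 11, a non-trivial solution requires $C\cong\mathbb K$ or $C\cong\mathbb K^*$. This can be tested, and an isomorphism computed, by rational parametrization [17].

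Assume that it holds. The automorphisms of $\mathbb K$ are the affine maps, and those of $\mathbb K^*$ are the maps $u\mapsto cu^{\pm1}$. By comparing coefficients, we compute the finite set
$$\Sigma=\{\varphi\in\operatorname{Aut}(C):\ A\circ\varphi=B\}.$$
We claim that a non-trivial solution exists if and only if some product of elements of $\Sigma$ has infinite order.

*Sufficiency.* Let $\varphi=\varphi_{N-1}\circ\dots\circ\varphi_0$ be such a product. It is affine, since $u\mapsto c/u$ is an involution. Choose $u_0\in C$ not fixed by $\varphi$, and put
$$u_{n+1}=\varphi_{n\bmod N}(u_n),\qquad f(n)=A(u_n).$$
Then $f(n+1)=B(u_n)$, so $f$ is a solution. It interleaves $N$ C-finite sequences and takes infinitely many values.

*Necessity.* Lift the pairs $(f_j,f_{j+1})$ of Lemma 11 to Laurent polynomials $u_j$ in $T$. Then $A(u_{j+1})=B(u_j)$ and $u_{j+N}=\sigma u_j$. Comparing degrees around the cycle shows that $A$ and $B$ have the same degree $d$, and that all $u_j$ have the same degree.

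We show that $u_{j+1}=\varphi_j(u_j)$ for some $\varphi_j\in\operatorname{Aut}(C)$. If $C=\mathbb K^*$, this is clear, because the $u_j$ are monomials.

If $C=\mathbb K$, all $u_j$ have the same pole orders at $0$ and at $\infty$. Suppose they have highest exponent $k>0$ and lowest exponent $k'<0$. Let $\omega$ be the leading coefficient of $B$ divided by that of $A$. The $d$th powers of both extreme coefficients of $u_j$ are multiplied by $\omega$ in each step. Hence $\gamma_1^{dk}=\omega^N=\gamma_1^{dk'}$, which is impossible because $\gamma_1$ is not a root of unity.

So the $u_j$ are polynomials of some degree $k$, all in $T$ or all in $1/T$. Choose affine polynomials $A_1,B_1$ such that $A-A_1^d$ and $B-B_1^d$ have degree at most $d-2$. Then
$$\prod_{\zeta^d=1}\bigl(A_1(u_{j+1})-\zeta B_1(u_j)\bigr)$$
has degree at most $(d-2)k$, although at least $d-1$ of its factors have degree $k$. One factor therefore vanishes, which gives $\varphi_j$.

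As $u_j$ is nonconstant, $\varphi_j\in\Sigma$. The product $\varphi_{N-1}\circ\dots\circ\varphi_0$ maps $u_0$ to $\sigma u_0$. It has infinite order, since no positive power of $\sigma$ fixes a nonconstant element of $R$. This proves the claim.

*The test.* Check whether one of $\varphi$, $\varphi\psi$ and $\varphi\psi\varphi^{-1}\psi^{-1}$ has infinite order, for $\varphi,\psi\in\Sigma$. If so, we obtain a product as required, because the inverse of an element of finite order is a positive power of it.

If not, $\Sigma$ generates a finite group. On $\mathbb K$, commutators are translations, so the generators commute and have finite order. On $\mathbb K^*$, the generators are scalings by roots of unity and inversions $c_i/u$ for which all $c_i/c_j$ are roots of unity. ∎

**Theorem 14.** *Given an absolutely irreducible $\tilde p\in\mathbb Q[x,y,z]$, it is undecidable whether $\tilde p(f(n),f(n+1),f(n+2))=0$ has a non-trivial C-finite solution.*

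*Proof.* Let $p$ be the squarefree part of $p_t$. For a positive integer $h$, put
$$\tilde p=p(x,y)^2-h\,(y^5+1)\,p(y,z)^2 .$$

*The non-trivial C-finite solutions are unchanged.* Every solution of $p$ satisfies $\tilde p$. Conversely, let $f$ be a non-trivial C-finite solution of $\tilde p$, and let $f_j\in R$ be nonconstant. If $p(f_j,f_{j+1})\ne0$, then $f_j^5+1$ is a square in the fraction field of $R$, which is purely transcendental over $\mathbb K$. Restricting to a general line contradicts Lemma 1. Hence $p(f_j,f_{j+1})=p(f_{j-1},f_j)=0$, and $f_{j\pm1}$ are nonconstant. By induction, $f$ is a solution of $p$.

*Irreducibility.* Over $\Omega=\overline{\mathbb K(y)}$, the polynomials $A(x)=p(x,y)$ and $B(z)=p(y,z)$ are nonconstant and squarefree, so their critical values are nonzero. Let $\eta^2=h(y^5+1)$. For all but finitely many $h$, the polynomials $A$ and $\pm\eta B$ have no critical value in common.

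For such $h$, consider the splitting fields of $A(x)-T$ and $\pm\eta B(z)-T$ over $\Omega(T)$. Their intersection is unramified away from infinity, so it equals $\Omega(T)$. They are thus linearly disjoint, and $A(x)\mp\eta B(z)$ is irreducible over $\Omega$. These two factors of $\tilde p$ are conjugate over $\mathbb K(y)$ and are not proportional. So $\tilde p$ is irreducible over $\mathbb K(y)$.

It also has no factor $y-y_0$. Indeed, $p(x,y_0)$ is nonzero and has a root, since each $Y_e$ is surjective, so it is nonconstant in $x$. Therefore $\tilde p$ is absolutely irreducible.

Absolute irreducibility is decidable, so a suitable $h$ can be found by search. Theorem 9 completes the proof. ∎

## 6 Related Work

**Synthesis.** The problem and its bounded-order treatment come from [9, 10]. Later work synthesizes non-trivial linear loops for pure difference binomial ideals [12] and for single quadratic equations [8]. Synthesis over $\mathbb Z$ or $\mathbb Q$ is at least as hard as Hilbert's tenth problem over that ring [1]. That hardness comes from the arithmetic of the coefficient ring. Theorem 9 also holds over the algebraically closed fields used in [10], where every bounded-order instance is decidable.

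**Difference Equations.** Feng, Gao and Huang [4] compute the polynomial solutions of autonomous first-order algebraic difference equations, and Vo and Zhang [18] compute the rational solutions. The passage to the equation $A(u_{j+1})=B(u_j)$ in Theorem 13 follows their approach, and the polynomial case of Theorem 12 is essentially contained in [4]. Theorem 9 shows that decidability is lost on passing from polynomials to quasi-polynomials.

For systems of difference equations, the existence of an arbitrary sequence solution over an algebraically closed field is decidable [14]. Pogudin, Scanlon and Wibmer [15] prove undecidability when an inequation is added or real solutions are required. They use systems in several unknown sequences, whereas we have one first-order equation in one unknown and restrict the class of solutions. Hillar and Levine [7] study the opposite direction, from C-finite sequences to polynomial relations among consecutive terms. The use of minimal primes in Lemma 3 is standard in difference algebra [16].

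**Counter Machines.** Proposition 5 combines known ideas. The encoding of a computation by prime exponents and rational multipliers is Conway's [3]. Computing with counter transfers that may stop early goes back to Rabin and Hack [5]. Scaling every step by an extra prime, so that all errors have the same sign and one comparison detects them, appears for example in Bizière et al. [2]. Forcing an exponent to be large by a divisibility such as (4) is a device of the kind used by Matiyasevich [13]. What we add is a way to enforce all of this through one plane curve, with no control over the initial values.

## 7 Conclusions

No algorithm decides whether a polynomial relation between two consecutive terms has a non-trivial C-finite solution. For such relations, the order bound required in [10] cannot be computed from the input, and moving to holonomic or reversible recurrences does not restore decidability. A bound does exist for non-degenerate solutions, and absolutely irreducible two-term relations admit complete synthesis.

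The degree of our family is large, and we have not tried to reduce it. We leave open the least number of irreducible factors that gives undecidability. We also leave open whether the number of auxiliary variables can be computably bounded for single-state invariants over $\bar{\mathbb Q}$.

## References

1. R. Ait El Manssour, G. Kenison, M. Shirmohammadi, A. Varonka. Simple linear loops: algebraic invariants and applications. *POPL*, 2025. arXiv:2407.09154.
2. C. Bizière, W. Czerwiński, R. Guttenberg, J. Leroux, V. Michielini, Ł. Orlikowski, A. Puch, H. Sinclair-Banks. Reachability in VASS extended with integer counters. arXiv:2603.05221, 2026.
3. J. H. Conway. Unpredictable iterations. *Proc. 1972 Number Theory Conference*, Boulder, 49–52.
4. R. Feng, X.-S. Gao, Z. Huang. Rational solutions of ordinary difference equations. *J. Symbolic Comput.* 43, 2008.
5. M. Hack. The equality problem for vector addition systems is undecidable. *Theoret. Comput. Sci.* 2, 1976.
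6. R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
7. C. J. Hillar, L. Levine. Polynomial recurrences and cyclic resultants. *Proc. Amer. Math. Soc.* 135, 2007.
8. S. Hitarth, G. Kenison, L. Kovács, A. Varonka. Linear loop synthesis for quadratic invariants. *STACS*, 2024. arXiv:2310.05120.
9. A. Humenberger, D. Amrollahi, N. Bjørner, L. Kovács. Algebra-based reasoning for loop synthesis. *Formal Aspects Comput.* 34, 2022. arXiv:2206.11495.
10. A. Humenberger, L. Kovács. Algebra-based loop synthesis. arXiv:2004.11787, 2020.
11. M. Kauers, P. Paule. *The Concrete Tetrahedron*. Springer, 2011.
12. G. Kenison, L. Kovács, A. Varonka. From polynomial invariants to linear loops. *ISSAC*, 2023.
13. Yu. Matiyasevich. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR* 191, 1970.
14. A. Ovchinnikov, G. Pogudin, T. Scanlon. Effective difference elimination and Nullstellensatz. *J. Eur. Math. Soc.* 22, 2020.
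15. G. Pogudin, T. Scanlon, M. Wibmer. Solving difference equations in sequences: universality and undecidability. *Forum Math. Sigma* 8, 2020. arXiv:1909.03239.
16. M. van der Put, M. F. Singer. *Galois Theory of Difference Equations*. Springer, 1997.
17. J. R. Sendra, F. Winkler, S. Pérez-Díaz. *Rational Algebraic Curves*. Springer, 2008.
18. T. N. Vo, Y. Zhang. Rational solutions of first-order algebraic ordinary difference equations. arXiv:1901.11048, 2019.
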